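# Lock-Free Retry Loops with Unequal Parallel Work: A Sharp 1 − 1/e Threshold in the Conflict-based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conflict-based model of Atalar, Renaud-Goud and Tsigas, threads alternate between parallel work and a Compare-And-Swap retry loop. Without hardware conflicts, and when all $P$ threads have the same constant parallel work, the throughput can be predicted within a factor $1+O(1/\sqrt P)$. We determine how much of this accuracy survives when the constant depends on the thread.

Let retries last one unit, and let $\rho$ be the throughput that the threads would reach if they never failed. As the parallel sections grow long, the range of possible throughputs is exactly delimited by $1-e^{-\rho}$ and $\min(1,\rho)$. Given the program and its start times, it is PSPACE-complete to tell whether the throughput is near the first value or near the second. This holds at every load, with unary input and a bounded number of distinct section sizes. Hence, for long parallel sections and unless P = PSPACE, the best ratio that a polynomial-time prediction can guarantee is $e/(e-1)$.

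## I. Introduction

Many lock-free stacks, queues and counters rest on a retry loop: a thread reads a shared word, computes a new value, and tries to install it with a Compare-And-Swap (CAS). Atalar, Renaud-Goud and Tsigas [1] analyze this loop when all threads perform the same constant amount of parallel work between operations. In the absence of hardware conflicts, their cyclic executions waste at most $\lceil\sqrt P-1\rceil$ retries per operation. Their upper and lower bounds on the throughput therefore merge as $P$ grows. They name more varied access patterns as future work.

We study a very mild variation. Retries still have unit length and there is still no hardware conflict, but thread $i$ has its own constant parallel section, of size $d_i-1$. We write $\rho=\sum_i 1/d_i$ and $d=\min_i d_i$, and prove three results.

- **Bounds (Theorem 1).** The throughput $T$ of every execution satisfies
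$$\frac{d}{d+1}\,(1-e^{-\rho})\le T\le\min(1,\rho).$$
As $d$ grows, both bounds are approached at every load.
- **Wasted retries (Theorem 2).** For loads up to 1, a single program can approach both bounds, with all $d_i$ within a factor $e$ of each other. From one vector of start times it never fails. From another, it fails about $P/2$ times per operation on average.
- **Hardness (Theorem 3).** At every fixed load, deciding which bound is approached is PSPACE-complete when the start times are part of the input.

The third result is the main one. Unless P = PSPACE, no efficient analysis has a better worst-case ratio on long parallel sections than the closed formula above, even if it knows the start times. The construction also yields executions that stay near the upper bound for a time $2^{\Omega(\sqrt P)}$ and then fall to the lower bound for good.

Section II reviews related work and Section III states the problem. Section IV establishes the bounds and the examples that reach them. Section V proves the hardness result.

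## II. Related Work

Atalar *et al.* [1] introduced the model, the immediate upper bound and the notion of wasted retry. In [2], they draw the parallel work from a distribution and estimate the throughput through averages or, in the exponential case, through a Markov chain. Neither paper gives worst-case guarantees for thread-dependent work, and we know of no later paper that does so in this model.

Alistarh *et al.* [3] bound the latency of retry loops under a stochastic scheduler. Bender *et al.* [4] build low-latency primitives under another stochastic scheduler, and prove a trade-off between space and latency. Our executions are deterministic, and our hardness result concerns the prediction of the performance of a fixed algorithm.

Basu *et al.* [5] obtain the closest relative of Theorem 1. In their blocking bandits, an arm is unavailable for a fixed delay after each play. They show that playing the best available arm is asymptotically $(1-1/e)$-optimal, and give instances on which it achieves about $3/4$. Their rule has fixed priorities. A retry loop has none, and it can be idle while threads are waiting, so we argue through the maximal inequality of Riesz [6] instead.

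Papadimitriou and Tsitsiklis [7] prove that the optimal control of queueing networks is EXP-complete. Our system has one server and no decision to make. With integer data it behaves as a cyclic polling system, of the kind studied by Mack *et al.* [8]. The persistent groups of threads that we use are a form of the convoys that Blasgen *et al.* [9] observed for locks.

## III. Problem Statement

### A. Running Program

Threads $1,\dots,P$ share one access point. A *retry* starts with a Read and ends one unit later with a CAS. It succeeds if and only if no CAS of another thread succeeds in between. As in [1], simultaneous events are ordered by thread number. Successful retries never overlap, and an instant is *idle* if it belongs to none of them.

Thread $i$ first becomes *ready* at its start time $t_i\ge0$. A ready thread executes retries back to back until one succeeds. If this success starts at time $S$, the thread becomes ready again at $S+d_i$. We call $d_i>1$ the *span* of the thread; it consists of one retry and one parallel section. A *program* is a list of spans, and its *load* is $\rho=\sum_i1/d_i$.

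The throughput $T$ is the limit, as $Z\to\infty$, of the fraction of $[0,Z]$ that is not idle. If this limit does not exist, our lower bounds refer to the lower limit and our upper bounds to the upper limit.

### B. Examples and Issues

Successes do not overlap, and those of thread $i$ start at least $d_i$ apart. The immediate upper bound of [1] thus becomes
$$T\le\min(1,\rho).$$

Take five threads with spans $9,9,9,6,6$. With start times $0,3,6,1,4$, no retry fails and $T=\rho=2/3$. If all five start at time 0, they succeed one after the other. The last two then always come back while the first three are being served, and $T=5/9$.

### C. Process

We first bound the loss that such grouping can cause. We then enlarge the example into a program with a best execution and a nearly worst one. Finally, we add threads of small total load, which run a computation in the idle time of the best execution. If the computation accepts, they switch the program to the other execution.

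## IV. Throughput Bounds

### A. Lower Bounds

**Lemma 1.** *From the moment a thread becomes ready until its next success starts (or forever, if there is none), the total idle time is at most 1.*

*Proof.* Suppose that the thread becomes ready at $a$ and fails $f$ times in a row. Its failed retries are defeated by distinct successes. For $1\le k<f$, the success that defeats the retry started at $a+k$ ends in $[a+k,a+k+1]$, so it lies inside $[a,a+f]$. This interval therefore contains at least $f-1$ units of non-idle time. If the thread never succeeds, let $f\to\infty$. ∎

We use the one-sided maximal inequality of Riesz [6]. Let $E\subset\mathbb R$ have finite measure $|E|$, and let
$$M(s)=\sup_{t>s}\frac{|E\cap[s,t]|}{t-s}.$$
Then $|\{s:M(s)>y\}|\le|E|/y$ for every $y>0$.

**Theorem 1.** *For every program and all start times, with $d=\min_id_i$,*
$$\frac d{d+1}\,(1-e^{-\rho})\le T\le\min(1,\rho).$$

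*Proof.* Only the lower bound remains to be shown. Let $E$ be the set of idle instants in $[0,Z]$, let $I=|E|/Z$, and define $M$ as above.

After $t_i$, the time of thread $i$ is divided into waiting intervals and intervals $[S,S+d_i]$, one for each success. By Lemma 1,
$$|E|\le t_i+1+\sum_S\bigl(1+|E\cap[S,S+d_i]|\bigr),$$
where $S$ ranges over the starts of the successes of thread $i$ that end by time $Z$. No instant of $[S,S+1)$ is idle. For every $s$ in this interval we thus have
$$|E\cap[S,S+d_i]|=|E\cap[s,S+d_i]|\le d_i\,M(s).$$

We average this over $s$, divide the first inequality by $d_i$, and sum over the threads. The successes are disjoint, so with $C=\sum_i(t_i+1)/d_i$,
$$\rho\,|E|\le C+\frac{Z-|E|}{d}+\int_{[0,Z]\setminus E}M(s)\,ds. \tag{1}$$

We have $M\le1$ everywhere. Since $E$ is a finite union of intervals, $M=1$ almost everywhere on $E$. When $I>0$, the maximal inequality therefore gives
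$$\int_{[0,Z]\setminus E}M(s)\,ds\le\int_0^1\Bigl(\min\bigl(Z,\,IZ/y\bigr)-IZ\Bigr)dy=IZ\ln\frac1I .$$

Let $\beta=(1-I)/d+C/Z$. If $I>\beta$, then (1) yields
$$\rho\le\ln\frac1I+\frac\beta I\le\ln\frac1I-\ln\Bigl(1-\frac\beta I\Bigr)=\ln\frac1{I-\beta}.$$
So $I\le e^{-\rho}+\beta$ in all cases. This reads $(1-I)(1+1/d)\ge1-e^{-\rho}-C/Z$, and we let $Z\to\infty$. ∎

We allow arbitrary start times, whereas the bounds of [1] concern cyclic executions. The next lemma shows that this freedom alone does not open a constant gap.

**Lemma 2.** *If all spans are at most $D$, then $T\ge\min(1,P/D)/(1+P^{-1/2})$ for all start times. In particular, equal spans give $T\ge\min(1,\rho)/(1+P^{-1/2})$.*

*Proof.* Let $S_1<S_2<\cdots$ be the starts of the successes, let $f=\lceil\sqrt P\rceil$, and let $m$ be large. Some thread owns none of the successes $m-P+1,\dots,m-1$, so it is ready by time $S_{m-P}+D$. Consider the instants, one unit apart, at which it would start its retries from then on. The first one after $S_{m-f}+1$ is some $a\le\max(S_{m-f}+2,\;S_{m-P}+D)$.

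If $S_m>a+f-1$, the retries at $a,\dots,a+f-1$ are defeated by $f$ distinct successes numbered strictly between $m-f$ and $m$. This is impossible, so
$$S_m\le\max(S_{m-f}+f+1,\;S_{m-P}+D+f-1).$$
By induction,
$$\limsup_{m\to\infty}\frac{S_m}m\le\max\Bigl(1+\frac1f,\;\frac{D+f-1}P\Bigr)\le\max\Bigl(1,\frac DP\Bigr)+\frac1{\sqrt P}.\qquad∎$$

### B. Reaching the Bounds

**Lemma 3.** *Let $\tau\ge P+1$ be real, let $d_i=\tau-i+1$, and let $0\le t_1<\dots<t_P<1$. Then*
$$T=P/\tau\le(1+1/\tau)(1-e^{-\rho}).$$

*Proof.* Thread $i$ fails $i-1$ times, starts a success at $t_i+i-1$, and is ready again at $t_i+\tau$. The last of these successes ends before $\tau$, so the execution has period $\tau$. Comparing the load with an integral,
$$\ln\frac{\tau+1}{\tau+1-P}\le\rho\le\ln\frac\tau{\tau-P}. \tag{2}$$
The first inequality gives $1-e^{-\rho}\ge P/(\tau+1)$. ∎

Take $\tau=P/(1-e^{-\rho_0})$ and let $P\to\infty$. Then $\rho\to\rho_0$ and $d\to\infty$, so the lower bound of Theorem 1 is asymptotically tight at every load $\rho_0$.

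From now on, all spans and start times are integers, and we call such instances *slotted*. Slot $t$ is the interval $[t,t+1]$. It is *won* by the thread that succeeds in it, and is *empty* if there is none.

**Property 1.** *Call a thread eligible in slot $t$ if it is ready, and either slot $t-1$ is empty or its winner has a smaller number. Slot $t$ is won by the smallest eligible thread, and is empty if no thread is eligible.*

*Proof.* The Read of thread $i$ follows the CAS of the previous winner $j$ exactly when $i>j$. Among the threads that read the current value, the smallest performs its CAS first. ∎

**Remark 1.** Ties are only a convenience. If offsets $0\le\eta_1<\dots<\eta_P<1$ are added to the start times, no two threads have simultaneous events, and the order of events is unchanged. Each execution below thus arises from an open set of start times.

**Definition 1.** Threads $c,c+1,\dots,c+N-1$ form a *convoy of span* $\tau>N$ if $\tau-k\le d_{c+k}\le\tau$ for $0\le k<N$. A *block* is a sequence of $N$ consecutive slots that they win in increasing order.

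**Lemma 4.** *Suppose that all members of a convoy are ready in slot $t$ and that none of them won slot $t-1$. Whatever the other threads do, the members win slots only in blocks from then on, and two blocks start at least $\tau$ apart.*

*Proof.* Let $S\ge t$ be the first slot won by a member. No member won slot $S-1$, and the members have consecutive numbers. Thread $c$ is ready, so it is eligible as soon as any member is, and it wins slot $S$. Thread $c+k$ is ready in slot $S+k$, and by induction it wins this slot.

Thread $c+k$ is ready again at $S+k+d_{c+k}$, which lies in $[S+\tau,\,S+\tau+k]$. The next slot $S'$ won by a member therefore satisfies $S'\ge S+\tau>S+N$. No member wins slot $S'-1$, and thread $c+k$ is ready by $S'+k$, so the argument repeats. ∎

**Definition 2.** For integers $1\le K<L$, let
$$\tau=L^K,\qquad D_j=\tau(1-1/L)^{j-1},\qquad N_j=D_j/L.$$
The program $\mathcal B(K,L)$ has $K$ classes, and class $j$ consists of $N_j$ threads of span $D_j$. The threads are numbered class by class. In the *staggered start*, the threads of class $j$ start at the times $mL+j-1$, for $0\le m<N_j$.

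Geometric class sizes are the usual shape of tight examples for the ratio $1-1/e$. The $N_j$ are integers and $D_{j+1}=D_j-N_j$. Hence, with $N$ the number of threads,
$$N_1+\dots+N_{j-1}=\tau-D_j,\qquad N=\tau\bigl(1-(1-1/L)^K\bigr). \tag{3}$$

**Theorem 2.** *The program $\mathcal B(K,L)$ has load $K/L$, and its spans are within a factor $e$ of each other.*

1. *From the staggered start, no retry fails and $T=K/L$.*
2. *If all threads start at time 0, then $T=1-(1-1/L)^K$, and an operation fails at least $(N-N_1)/2$ times on average.*

*Proof.* Each class has load $1/L$, and $D_1/D_K\le(1+\frac1{L-1})^{L-2}<e$.

From the staggered start, for every $f\ge0$ and every $j$, one thread of class $j$ becomes ready in slot $fL+j-1$. The preceding slot is empty if $j=1$, and is won by class $j-1$ otherwise. The thread thus wins at once.

By (3), the whole program is a convoy of span $\tau$. From the simultaneous start, Lemma 4 applies. As there is no other thread, the blocks are exactly $\tau$ apart, so $T=N/\tau$. After its first operation, a thread of class $j$ fails $\tau-D_j$ times per operation. By (3), the average is
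$$\frac1N\sum_{i<j}N_iN_j=\frac{N^2-\sum_jN_j^2}{2N}\ge\frac{N-N_1}2.\qquad∎$$

When $L\to\infty$ and $K/L\to\rho_0\in(0,1]$, the two throughputs tend to $\rho_0$ and $1-e^{-\rho_0}$, and $N_1/N\to0$. All the failures of the second execution are wasted in the sense of [1], since the first execution avoids them.

## V. Hardness of Throughput Estimation

We reduce from the following problem. Given a Boolean circuit $F:\{0,1\}^b\to\{0,1\}^b$, decide whether the first bit of $F^t(0^b)$ is 1 for some $t\ge1$. If so, we say that $F$ *accepts*. This problem is PSPACE-hard, since $F$ can encode one step of a polynomial-space machine.

### A. Setting

Fix $L\ge28$ and $4\le K\le L-7$, and let $w=L-K$. We run $\mathcal B(K,L)$ from the staggered start and call its threads the *background*.

*Frame* $f$ consists of the slots $fL,\dots,fL+L-1$, and slot $fL+K+p$ has *position* $p$ in it. The negative positions form the *run*, and the positions $0,\dots,w-1$ form the *window*.

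We add *control threads*, with the following order of thread numbers:
$$\text{background}<\text{low pads}<\text{accumulator }A<\text{registers}<\text{high pads}.$$

**Property 2.** *As long as every window ends with an empty slot, the background wins every slot of every run without failing, and every ready control thread is eligible at position 0.*

*Proof.* In each slot of a run, the background thread that has just become ready is eligible, as in Theorem 2. Its number is smaller than that of every control thread. ∎

The accumulator has span $L-2$, and each register has a span congruent to $-2$ modulo $L$. When one of these threads wins position $p\le4$, it becomes ready at position $p-2$ of a later frame, which we say it *visits*. The accumulator visits every frame.

Information is stored in the positions at which these threads become ready.

- The *state* $\alpha\in\{0,1,2\}$ of $A$ is the first position of the window at which it is ready.
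- A visiting register $R$ has *value* $v=0$ if it is ready at position 0, and $v=1$ if it becomes ready at position 2.

Until the last step of the construction, at most one register visits a frame. A frame without a register is *vacant*.

### B. Instructions

Each frame carries an *instruction*, which specifies the pads that visit it. We write `l` for a low pad and `h` for a high pad.

- KEEP has pads `hh`, GATE has `lh`, SET has `lll`, and CLEAR has none. These pads are ready at position 0.
- SHIFT has $w-2$ high pads, with increasing numbers. The $i$-th becomes ready at position $i$.

A vacant frame that carries KEEP or GATE receives one more high pad. The smallest high pad of the frame then behaves exactly like a register of value 0, so we treat the frame as having $v=0$. We will use these two instructions only in frames that are known in advance to be vacant or not.

The sequence of instructions will repeat every $Y$ frames. Each pad of each of these $Y$ frames is a separate thread. The pads of SHIFT have span $YL$, and all other pads have span $YL-4$.

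**Lemma 5.** *In each case of the table, the window starts as shown, where a dot is an empty slot, and its remaining slots are empty. The next state of $A$ is $\alpha'$, and the register has value $v'$ at its next visit. The window ends with an empty slot, and every pad is ready as required $Y$ frames later.*

| Instruction | $\alpha$ | $v$ | Window | $\alpha'$ | $v'$ |
|---|---|---|---|---|---|
| KEEP | 0 | 0 | `A R h h` | 0 | 0 |
| KEEP | 0 | 1 | `A h h . R` | 0 | 1 |
| KEEP | 1, 2 | 0 | `R h h . A` | 2 | 0 |
| KEEP | 1, 2 | 1 | `h h . A R` | 1 | 1 |
| GATE | 0, 1 | 0, 1 | `l A R h` | 0 | 0 |
| GATE | 2 | 0 | `l R h . A` | 2 | 0 |
| GATE | 2 | 1 | `l h . A R` | 1 | 1 |
| SET | any | 0, 1 | `l l l A R` | 1 | 1 |
| SET | any | vacant | `l l l A` | 1 | |
| CLEAR | 0 | 0 | `A R` | 0 | 0 |
| CLEAR | 1, 2 | 0 | `R . A` | 0 | 0 |
| CLEAR | any | vacant | `A` at position $\alpha$ | 0 | |
| SHIFT | 0 | 1 | `A h … h .` | 0 | 0, *moved* |
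| SHIFT | 0 | vacant | `A h … h .` | 0 | |
| SHIFT | 1, 2 | 0 | `R h … h .` | 0 | 0 |

*A moved register does not win in this frame. It visits the very next frame, with value 0.*

*Proof.* Each row follows from Property 1, slot by slot. For instance, take GATE with $\alpha=2$ and $v=0$. The low pad wins position 0. At position 1 the accumulator is not yet ready, so $R$ wins. At position 2 it is ready but smaller than $R$, so the high pad wins. Position 3 has no eligible thread, and $A$ wins position 4.

A win at position $p$ gives $\max(0,p-2)$ as the first ready position in the next visited window, which determines $\alpha'$ and $v'$. Under SHIFT, the pads fill the positions $1,\dots,w-2$. A thread that is still waiting is smaller than the last pad, so position $w-1$ is empty. By Property 2, this thread waits through the next run and is ready at position 0 of the next frame.

Finally, each pad of SHIFT wins the slot in which it becomes ready. Any other pad wins a position in $[0,4]$, and becomes ready $Y$ frames later at a position in $[-4,0]$. Since $K\ge4$, no thread becomes ready early enough to disturb the window that precedes the frame it visits. ∎

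### C. The Control Program

We write one application of $F$ as a sequence of assignments $z:=\neg x\wedge\neg y$, with $z\notin\{x,y\}$, on $s$ variables. The sequence replaces $b$ state variables by their image under $F$. It also stores the first bit of this image in a variable $\varphi$, and its negation in a variable $\bar\varphi$. Both $s$ and the length of the sequence are linear in the size of $F$.

Let
$$H=\tau=L^K,\qquad n=2s+H+2,\qquad G=3H^2,\qquad g_k=G+k\quad(1\le k\le H).$$
We group the frames into *rounds* of $n$ frames, numbered from 1. The frames of a round are its *columns* $0,\dots,n-1$. There are two kinds of registers.

- The $i$-th *variable* has span $nL-2$. It visits column $2i-1$ of every round.
- The *blockers* $1,\dots,H$ have consecutive thread numbers. Blocker $k$ has span $g_knL-2$ and visits the rounds that are multiples of $g_k$. Until it is moved, it does so in its *home* column $c_k=n-1-k$, which exceeds $2s$.

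Every control thread starts at position 0 of the first frame it visits, except that the $i$-th pad of a SHIFT starts at position $i$. All registers thus start with value 0.

A *cycle* has $W$ rounds, and $Y=nW$. Its last $(2H+2)G+1$ rounds form the *gathering phase*, and the earlier ones form the *computing phase*. We take for $W$ the least common multiple of the $g_k$, multiplied by the smallest integer that leaves four rounds per assignment in the computing phase. We describe the rounds $1,\dots,W$; the following cycles repeat them.

**Computing phase.** An assignment $z:=\neg x\wedge\neg y$ uses four rounds, each with one distinguished frame:

1. SET in the column of $z$;
2. GATE in the vacant column that follows $x$;
3. GATE in the vacant column that follows $y$;
4. GATE in the column of $z$.

All other frames of the phase carry KEEP.

**Lemma 6.** *If the blockers are at home with value 0 when a cycle begins, the computing phase executes the assignments and leaves the blockers unchanged.*

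*Proof.* Let $a=1$ if $\alpha>0$, and $a=0$ otherwise. By Lemma 5, KEEP preserves $a$ and $v$, and it gives $\alpha'=2$ exactly when $a=1$ and $v=0$. Consequently:

- a GATE in the column that follows $x$ performs $a:=a\wedge\neg x$;
- a GATE in the column of $z$ follows a vacant KEEP, so it sees $\alpha=2a$ and performs $z:=z\wedge a$.

The SET performs $z:=1$ and $a:=1$, so the four rounds compute the assignment. The blockers meet only KEEP. ∎

**Gathering phase.** The rounds $W-jg_k$, for $j=2k+1,\dots,1$, are the *steps* $1,\dots,2k+1$ of blocker $k$. For $1\le j\le2H+1$ we have
$$jG<jg_k\le(j+1)G, \tag{4}$$
so these rounds belong to the gathering phase. No other blocker visits them. Indeed, $jg_k=j'g_{k'}$ forces $j'\le2H+1$, then $j'=j$ by (4), and so $k'=k$.

In this phase, the columns up to $2s$ carry KEEP and the others carry CLEAR, with the following exceptions in the steps of each blocker $k$.

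- *Step 1.* Column $c_k$ carries SET.
- *Step 2.* Column 0 carries SET. The column that follows $\bar\varphi$ and column $c_k$ carry GATE. The other columns before $c_k$ carry KEEP.
- *Step 3.* Column 0 carries SET, the column that follows $\varphi$ carries GATE, and column $c_k$ carries SHIFT. The other columns before $c_k$ carry KEEP.
- *Steps $2i+2$ and $2i+3$, for $1\le i<k$.* Column $c_k+i$ carries SET in the first of these steps and SHIFT in the second.

**Lemma 7.** *Suppose that the blockers are at home with value 0 when the gathering phase begins. If $\varphi=0$, the phase ends with all registers unchanged, and each of its windows ends with an empty slot. If $\varphi=1$, the blockers win $H$ consecutive slots, starting in the last frame of the cycle.*

*Proof.* The variables meet only KEEP. Before its step 1, a blocker meets only CLEAR and keeps value 0. Step 1 gives it value 1.

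In steps 2 and 3, the columns $2s,\dots,c_k-1$ are vacant. As in Lemma 6, the accumulator reaches column $c_k$ with $\alpha=2\varphi$ in step 2, so the blocker takes the value $\varphi$. In step 3, the accumulator reaches this column with $\alpha=2(1-\varphi)$.

Assume that $\varphi=0$. The SHIFT of step 3 sees $(\alpha,v)=(2,0)$, and the blocker stays at home with value 0. It meets only CLEAR for the rest of the phase. The SET and SHIFT frames of the later steps are vacant. Each of these SHIFT frames follows a CLEAR and so has $\alpha=0$. Every frame is therefore covered by Lemma 5.

Assume that $\varphi=1$. The SHIFT of step 3 sees $(\alpha,v)=(0,1)$ and moves the blocker to column $c_k+1$. It wins there under CLEAR, so its next visit is in this column, with value 0. For $1\le i<k$, step $2i+2$ gives it value 1 in column $c_k+i$. In step $2i+3$, the SHIFT follows a CLEAR, sees $(0,1)$, and moves it to column $c_k+i+1$. After $k$ moves, the blocker is in column $n-1$ with value 0, and its next visit is in round $W$.

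Lemma 5 thus covers every frame before the last one of the cycle. In that last frame, $A$ and all $H$ blockers are ready at position 0, and there is no pad. The accumulator wins position 0 and blocker 1 wins position 1. The other blockers follow without interruption, since their numbers are consecutive. ∎

**Lemma 8.** *The control threads have total load at most $7/L$. If $F$ does not accept, then $T\ge K/L$. If $F$ accepts, the background eventually wins slots only in blocks that start at least $\tau$ apart, and*
$$T\le1-(1-1/L)^K+7/L .$$

*Proof.* The accumulator has load $1/(L-2)$. There are at most $n$ registers, each of span at least $nL-2$, so their load is at most $1/(L-2)$. A round contains at most one SHIFT, hence at most $3n+L\le4n$ pads. The load of the pads is thus at most $4Y/(YL-4)\le4/(L-4)$. The total is at most $6/(L-4)\le7/L$.

By Lemmas 6 and 7, cycle $t$ computes $F^t(0^b)$, provided that $\varphi=0$ in all earlier cycles. If $F$ does not accept, Property 2 holds forever and $T\ge K/L$.

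If $F$ accepts, the blockers eventually win $H=\tau$ consecutive slots. Every background span is at most $\tau$, so the whole background is ready in the following slot. It is a convoy by (3), and Lemma 4 applies, whatever the control threads do afterwards. The background then contributes at most $N/\tau$ to the throughput, and the control threads contribute at most their load. ∎

### D. The Threshold

**Theorem 3.** *Fix $\rho_0>0$ and $\varepsilon>0$ such that $2\varepsilon<\min(1,\rho_0)-(1-e^{-\rho_0})$. Given integer spans and start times, written in unary, it is PSPACE-complete to distinguish between*
$$T\ge\min(1,\rho_0)-\varepsilon\qquad\text{and}\qquad T\le1-e^{-\rho_0}+\varepsilon .$$
*This remains true if $|\rho-\rho_0|\le\varepsilon$, all spans are at least $1/\varepsilon$, and the number of distinct spans is bounded by a constant that depends only on $\rho_0$ and $\varepsilon$.*

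*Proof.* The state of a slotted execution consists of the last winner, if any, and the time that each thread needs to become ready. It has polynomial size. The execution is therefore eventually periodic, and one can find a period and count its successes in polynomial space.

For hardness, assume first that $\rho_0\le1$, and take $K=\lfloor\rho_0L\rfloor-7$. As $L\to\infty$, the load tends to $\rho_0$, and the two bounds of Lemma 8 tend to $\rho_0$ and $1-e^{-\rho_0}$. All spans are at least $L-2$. We fix $L$ large enough, so that $K$, $H$ and the $g_k$ are constants. There are at most $K+H+4$ distinct spans. Both $n$ and $W$ are linear in the size of $F$, so the number of threads, the spans and the start times are at most quadratic in it. The reduction is thus polynomial in unary.

Assume now that $\rho_0>1$. We supply the missing load with a second convoy, of $m=\lfloor\sigma(1-e^{1-\rho_0})\rfloor$ threads with spans $\sigma,\sigma-1,\dots,\sigma-m+1$. By (2), we can fix the integer $\sigma$ so large that their load is within $\varepsilon/2$ of $\rho_0-1$ and that $\sigma-m\ge\max(7,1/\varepsilon)$. We number these threads between the background and the control threads, start them at time 0, and take $K=L-m-7$ with $L\ge\sigma$ large.

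In frame $f$, they win the $m$ slots that follow the $K$ background slots. They are all ready again in slot $fL+K+\sigma$, which lies between $(f+1)L$ and $(f+1)L+K$. So they merely extend the run to $K+m$ slots. We count positions from the end of this longer run, and the construction works unchanged with $w=7$. If $F$ does not accept, then $T\ge1-7/L$.

If $F$ accepts, Lemma 4 eventually applies to both convoys. The background takes a fraction $u\le N/\tau$ of the slots. A stretch of $y$ slots between two of its blocks contains at most $1+y/\sigma$ blocks of the second convoy. Hence
$$T\le u+(1-u)\frac m\sigma+\frac m\tau+\frac7L\le1-\Bigl(1-\frac1L\Bigr)^Ke^{1-\rho_0}+\frac m\tau+\frac7L .$$
As $L\to\infty$, the right-hand side tends to $1-e^{-\rho_0}$, and the load comes within $\varepsilon$ of $\rho_0$. We fix $L$ large enough and conclude as before. ∎

We say that an estimate $\hat T$ has *ratio* $c$ if $\hat T\le T\le c\,\hat T$.

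**Corollary 1.** *On programs whose spans are at least $d$, the estimate $\frac d{d+1}(1-e^{-\rho})$ has ratio $(1+\frac1d)\frac e{e-1}$. For every fixed $d$ and every $c<e/(e-1)$, computing an estimate of ratio $c$ from the spans and the start times is PSPACE-hard on these programs.*

*Proof.* The function $\min(1,\rho)/(1-e^{-\rho})$ is largest at $\rho=1$, so the first claim follows from Theorem 1. For the second, apply Theorem 3 with $\rho_0=1$ and with $\varepsilon\le1/d$ so small that $c\,(1-1/e+\varepsilon)<1-\varepsilon$. ∎

**Corollary 2.** *For $\rho_0$ and $\varepsilon$ as in Theorem 3, there are slotted instances with arbitrarily many threads and load within $\varepsilon$ of $\rho_0$ that behave as follows. For a time $2^{\Omega(\sqrt P)}$, the throughput over each frame is at least $\min(1,\rho_0)-\varepsilon$. Yet $T\le1-e^{-\rho_0}+\varepsilon$.*

*Proof.* Let $F$ increment a $b$-bit counter whose first bit is the most significant. The circuit has size $O(b)$, so $P=O(b^2)$. The variable $\varphi$ first becomes 1 in cycle $2^{b-1}$. ∎

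## VI. Conclusion

The accuracy of the conflict-based analysis depends on the equality of the parallel sections. With equal sections, the throughput is known up to a factor $1+P^{-1/2}$. With long unequal constant sections, the factor is $e/(e-1)$, the number of wasted retries can be linear in $P$, and any better constant guarantee is PSPACE-hard to obtain.

These are worst-case statements about a model with exact durations and no hardware conflict. We make no claim about timing noise, and the constants of the reduction grow very fast with $1/\varepsilon$. We have not optimized the factor $d/(d+1)$, which matters for short sections. Two further questions remain open: the worst case with only two section sizes, and the complexity of approximating the lowest throughput of a program over all start times.

## References

[1] A. Atalar, P. Renaud-Goud, P. Tsigas. Analyzing the performance of lock-free data structures: a conflict-based model. DISC 2015. arXiv:1508.03566.

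[2] A. Atalar, P. Renaud-Goud, P. Tsigas. How lock-free data structures perform in dynamic environments: models and analyses. OPODIS 2016. arXiv:1611.05793.

[3] D. Alistarh, K. Censor-Hillel, N. Shavit. Are lock-free concurrent algorithms practically wait-free? STOC 2014. arXiv:1311.3200.

[4] M. A. Bender, G. E. Blelloch, M. Farach-Colton, Y. Hu, R. Johnson, R. Oshman, R. Zhou. Fast concurrent primitives despite contention. arXiv:2604.14530, 2026.

[5] S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. NeurIPS 2019. arXiv:1907.11975.

[6] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.* 7, 1932.

[7] C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of optimal queueing network control. Structure in Complexity Theory, 1994.

[8] C. Mack, T. Murphy, N. L. Webb. The efficiency of N machines uni-directionally patrolled by one operative when walking time and repair times are constants. *J. Royal Statist. Soc. B* 19, 1957.

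[9] M. Blasgen, J. Gray, M. Mitoma, T. Price. The convoy phenomenon. *Operating Systems Review* 13(2), 1979.
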